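# A Sharp Distortion Threshold for Masked Autoencoders in Hierarchical Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked autoencoder (MAE) learns a representation by regressing masked image patches on visible ones. Kong et al. (2023) showed that, in an invertible hierarchical model, MAE identifies the latent variables that the two parts share. Their argument needs the decoder to reproduce the distribution of the masked patches, whereas the squared loss fits only their mean. We determine how much of the guarantee survives without this requirement. Consider a tree with a $d$-dimensional root, $p$ noise coordinates at every other node, and layers of distortion $\lambda$ (condition number at most $e^\lambda$). For masking units that span $h$ layers, recovery of the root has a sharp asymptotic threshold at
$$h\lambda\log(hp/d)=\pi .$$
Below it, every nearly optimal MAE recovers the root. Above it, an exactly optimal MAE can lose the root at every masking ratio, although each patch determines it and each layer is almost an isometry. No fixed Lipschitz feature target, of any dimension, improves the threshold for nearly optimal MAEs.

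## 1. Introduction

Masked image modeling is a leading approach to self-supervised pretraining in vision. MAE [1] predicts the pixels of masked patches under the squared loss, and related methods predict fixed features of those patches [2].

Kong et al. [3] proposed an explanation for its success. They generate an image from a hierarchy of latent variables through invertible maps. Each mask singles out the variables $\mathbf c$ shared by the masked and visible parts, and their Theorem 2 states that MAE recovers $\mathbf c$. That theorem assumes an invertible relation between the model's variables and the whole image, and its proof matches joint distributions. A least-squares decoder returns only a conditional mean, and different values of $\mathbf c$ may have the same conditional mean.

One might expect this gap to close when the generating maps are well conditioned. For isometries it does, since the conditional mean is then an isometric copy of $\mathbf c$. We find how far from isometric the maps can be. For a single layer, the critical condition number is
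$$1+\frac{\pi+o(1)}{\log(p/d)},$$
which tends to one as the noise dimension $p$ outgrows the latent dimension $d$.

The counterexample has a simple description. It stores a semantic coordinate as the difference in contrast between two noise textures. Any single patch reveals the contrast, but averaging over the textures erases it. Moving the coordinate there takes a quarter turn. The turn can be spread over all length scales between $1$ and $\sqrt{p/d}$, which makes it cheap. We prove that no cheaper method exists, to leading order.

**Contributions.**

- We prove a recovery guarantee for the actual MAE objective on arbitrary latent graphs. It allows inexact optimization and places no restriction on the encoder or the decoder.
- We construct a matching counterexample on every layered tree. One process defeats all masks of a given unit size, with an exact minimizer whose code has the correct dimension and distribution.
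- We show that the counterexample persists, with vanishing relative excess loss, for every fixed Lipschitz target. Among such targets, pixels already have the best worst-case threshold.

## 2. Theoretical Understanding

Throughout, $C$, $C_0$ and the constants in $O(\cdot)$ are absolute. In particular, they do not depend on any dimension.

### 2.1. A Hierarchical Process with Bounded Distortion

A bijection $g$ of $\mathbb R^n$ has *distortion at most* $\lambda$ if
$$e^{-\lambda}|u-u'|^2\le |g(u)-g(u')|^2\le e^{\lambda}|u-u'|^2\qquad\text{for all }u,u'.$$
These bounds add under composition. A direct sum of maps of distortion at most $\lambda$ has distortion at most $\lambda$. The following is Assumption 1 of [3] with invertibility made quantitative.

**Assumption 1 (Data-generating process).** The variables are the nodes of a finite directed acyclic graph whose sinks are the patches $x_j$. Node $v$ takes the value $g_v(\mathrm{Pa}(v),\varepsilon_v)$. The exogenous vectors $\varepsilon_v$ are independent and have finite, positive total variance. Each $g_v$ is a bijection of a Euclidean space with distortion at most $\lambda>0$.

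Fix a mask $\mathbf m$, a nonempty proper subset of the patches. Count each patch as its own descendant. A node is *hidden* if it has no visible descendant, and *shared* if it has both a visible and a masked descendant.

For a masked patch $j$, consider the directed paths of hidden nodes that end at $j$. Let $h_j$ be the largest number of nodes on such a path. For each path, list the exogenous vector of its first node in $\mathbf s_j$, and list that node's non-hidden parents in $\mathbf c_j$. Repetitions are kept. Put $p_j=\operatorname{tr}\operatorname{Cov}(\mathbf s_j)$. Substituting the structural equations of the hidden nodes gives
$$x_j=G_j(\mathbf c_j,\mathbf s_j),\qquad G_j\text{ a bijection of distortion at most }h_j\lambda. \tag{1}$$
Every node determines its ancestors, so $\mathbf c_j$ is a function of the visible patches $x_{\mathbf m^c}$. The vector $\mathbf s_j$ is independent of them. Together, the $\mathbf c_j$ carry the same information as the shared variable $\mathbf c$ of [3].

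**Layered trees.** Our lower bound concerns rooted trees with all patches at the same depth $H$. The root is $z\sim N(0,I_d)$, and every other node has $\varepsilon_v\sim N(0,I_p)$.

For $1\le h\le H$, an *$h$-unit* is the set of patches below one node of depth $H-h+1$. An *$h$-mask* is a mask that is a union of $h$-units. Thus $h$ plays the role of the masking patch size, and every mask is a $1$-mask. The largest $h$ for which $\mathbf m$ is an $h$-mask is $h(\mathbf m)=\min_{j\in\mathbf m}h_j$.

### 2.2. Masked Autoencoders

**Encoding.** The code is $\hat{\mathbf c}=E(x_{\mathbf m^c})$, for a measurable $E$ of any output dimension.

**Decoding.** The prediction for patch $j$ is $D_j(\hat{\mathbf c},\hat{\mathbf s})$. The auxiliary input $\hat{\mathbf s}$ is constant, as in [1], or independent of the image. Both $E$ and $D_j$ may depend on the mask.

**Objective.** Given targets $\psi_j$, the loss is $\sum_{j\in\mathbf m}\mathbb E|D_j-\psi_j(x_j)|^2$. *Pixel targets* are $\psi_j=\mathrm{id}$. The excess loss on patch $j$ over the best possible predictor is
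$$\mathcal E_j=\mathbb E\big|D_j-\mathbb E[\psi_j(x_j)\mid x_{\mathbf m^c}]\big|^2 .$$
An *exact minimizer* has $\mathcal E_j=0$ for all masked $j$. We measure what the code has lost about a variable $y$ by
$$\operatorname{err}(y\mid\hat{\mathbf c})=\mathbb E\big|y-\mathbb E[y\mid\hat{\mathbf c}]\big|^2 .$$
This is the error of the best nonlinear readout. It vanishes if $\hat{\mathbf c}$ identifies $y$ in the sense of [3].

### 2.3. Identifiability Theory

We begin with the guarantee, which holds for every graph and all exogenous distributions in Assumption 1.

**Theorem 1 (Recovering the shared variables).** *Under Assumption 1, fix a mask and a masked patch $j$. Put $\Lambda=h_j\lambda$, and suppose that $C_0\Lambda^{1/4}\le\delta\le1$. With pixel targets, every encoder and decoder satisfy*
$$\operatorname{err}(\mathbf c_j\mid\hat{\mathbf c})\le \frac{64}{\delta^2}\,\mathcal E_j+p_j\,e^{-(\pi-\delta)/\Lambda}.$$

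The next theorem shows that the second term is necessary and that $\pi$ is the right constant.

**Theorem 2 (Losing the root).** *Fix a layered tree and $1\le h\le H$. Put $\Lambda=h\lambda$, suppose that $C_0\Lambda^{1/4}\le\delta\le1$, and set $\eta=Ce^{-\delta/(4\Lambda)}$. Let $q$ be an integer with*
$$1\le q\le\min\big\{d,\ hp\,e^{-(\pi+\delta)/\Lambda}\big\}.$$
*Let $\psi_j$ be any $1$-Lipschitz targets, with any output dimensions. There are smooth structural functions of distortion at most $\lambda$ such that, for every $h$-mask:*

1. *With pixel targets, some exact minimizer has $\operatorname{err}(z\mid\hat{\mathbf c})\ge(1-\eta)q$. Its code has the same dimension and distribution as the vector of exogenous variables of the shared nodes. It consists of coordinates of a smooth invertible reparametrization of the visible patches.*
2. *With targets $\psi_j$, some encoder and decoder have $\mathcal E_j\le\eta q$ for all masked $j$, while $\hat{\mathbf c}$ is independent of the first $q$ coordinates of $z$.*

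Erasing one latent coordinate therefore costs $e^{(\pi+o(1))/\Lambda}$ hidden noise coordinates. Comparing this cost with the available noise gives the threshold.

**Corollary 3 (The threshold).** *Consider a sequence of layered trees, masks and distortion bounds. Write $h=h(\mathbf m)$, and suppose that $hp/d\to\infty$ and $H\lambda=O(1)$. Put $\Gamma=h\lambda\log(hp/d)$.*

1. *If $\limsup\Gamma<\pi$, then for all processes and all pixel-target MAEs with $\max_j\mathcal E_j=o(d)$, we have $\operatorname{err}(z\mid\hat{\mathbf c})=o(d)$.*
2. *If $\liminf\Gamma>\pi$, then for some processes an exact pixel-target minimizer has $\operatorname{err}(z\mid\hat{\mathbf c})=(1-o(1))d$. Moreover, for any prescribed $1$-Lipschitz targets, some processes admit an MAE with $\max_j\mathcal E_j=o(d)$ whose code is independent of $z$.*

The proofs are in Appendices A, B and C.

**Relation to the earlier guarantee.** Assumption 2 of [3] has an encoder part and a decoder part. The encoder must select coordinates of an invertible map. The decoder must have a non-singular Jacobian and, together with that map, be invertible onto the image.

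The encoder in Theorem 2(1) has the required form and the correct dimension. The decoder part fails for the objective above, because a minimizer's output is a function of the visible patches alone. Our example thus does not contradict identifiability by distribution matching. It locates the point beyond which the squared loss cannot replace it.

**Where does $\pi$ come from?** Two values of $\mathbf c_j$ at distance $t$ produce patches whose difference is a vector depending on the noise. These vectors can average to zero only if they leave every open half-space, so some must turn by $\pi/2$. At the scale $\sqrt{p_j}$ of the noise, they are almost parallel. A map of distortion $\Lambda$ turns them by at most about $\Lambda$ per unit of logarithmic scale. Cancellation therefore requires $\Lambda\log(\sqrt{p_j}/t)\gtrsim\pi/2$, and the root has scale $t\approx\sqrt d$.

**Takeaway:** *Good conditioning guarantees recovery, but the required conditioning tends to that of an isometry as the hidden noise grows.*

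**Can the mask be designed to help?** For $h=1$, a single process in Theorem 2 defeats every mask, including masks designed with full knowledge of the graph. In Corollary 3, the mask matters only through $h(\mathbf m)$, and larger units lower the tolerable distortion. This qualifies the strategy suggested by [3], which isolates a high-level variable by masking whole subtrees. Doing so places more layers and more noise between that variable and the regression target. In Theorem 1 the resulting error is absolute, so low-dimensional variables have the weakest relative guarantee.

**Takeaway:** *No masking ratio removes the obstruction, and the masks that isolate high-level variables are the most exposed to it.*

**Can another target help?** For one known process, the target can simply be the latent variable. For a target fixed in advance, Theorem 2(2) says no. A Lipschitz target on $n$ Gaussian coordinates has total variance at most $n$, however many outputs it has. The contrast can be hidden among about $n^2/2$ orthogonal quadratic statistics, so the target is insensitive to a randomly oriented one.

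**Takeaway:** *No fixed Lipschitz target has a better worst-case threshold than raw pixels.*

## 3. Related Work

### 3.1. Theory of Masked Prediction

The closest work is [3], discussed above. Lee et al. [4] obtain downstream guarantees from a rank condition on the conditional mean of the target. Theorem 1 instead derives an informative conditional mean from the geometry of the generator. Liu et al. [5] study parameter identifiability in hidden Markov models, and Medina Moreira et al. [6] prove feature recovery in a spiked model.

That the squared loss demands only sufficiency for the conditional mean is well known; see, for example, [7]. Cai and Shi [8] find a different blindness of masked prediction, to mixture weights under the log loss. None of these works gives a threshold in terms of the generator's distortion.

### 3.2. Identifiability under Nearly Isometric Mixing

Alignment objectives identify shared variables under general invertible mixing [9, 10], so our threshold reflects the regression objective and not a lack of information. Buchholz and Schölkopf [11] prove approximate identifiability for nearly isometric mixing by distribution matching, with dimension-dependent constants.

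Nelson et al. [12] show that optimal MAEs with nearly isometric decoders agree approximately across runs. Their theorem on recovering the true latent variables assumes perfect reconstruction, which masking prevents here. Our results address recovery of the true variables from the masked loss itself, with matching upper and lower bounds.

### 3.3. Rotation of Bi-Lipschitz Maps

The slow spiral behind our example is classical. John [13] studied how strain limits rotation, and Gutlyanskiĭ and Martio [14] found the sharp planar bound. Lemma 5 is a first-order, dimension-free analogue, which we prove directly. Lemma 4 is a Hilbert space form of the known almost linearity of surjective near-isometries [15].

Matoušková [16] used spirals to build near-isometries of high-dimensional balls that are far from isometries. Kalton [17] showed that the logarithmic loss in dimension is of sharp order. Radius-dependent rotations are also standard counterexamples in nonlinear independent component analysis [18]. Our construction twists around a product of two spheres on which the noise concentrates, so that the twist acts on almost all of the data.

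## 4. Conclusion

For the squared loss, the identifiability guarantee of [3] holds approximately below $h\lambda\log(hp/d)=\pi$ and fails in the worst case above it. Neither the masking ratio nor a fixed Lipschitz target improves this boundary.

The results concern population objectives and worst-case processes, and the threshold is asymptotic. They do not say which minimizer gradient descent selects. Theorem 1 uses surjectivity of the structural maps, and Theorem 2 does not cover targets adapted to the data.

## Appendix A. Proof for Theorem 1

We take $C_0$ large. The hypothesis $C_0\Lambda^{1/4}\le\delta\le1$ then makes $\Lambda$ smaller than any absolute constant we need.

In the next two lemmas, $G$ is a bijection of $\mathbb R^n$, $n\ge2$, with distortion at most $\Lambda$ and $G(0)=0$. For a unit vector $v$, put $U_\tau(v)=e^{-\tau}G(e^\tau v)$.

**Lemma 4 (Almost linearity).** *If $|x|,|y|\le r$ and $|\alpha|,|\beta|\le3$, then*

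- *(a) $\langle G(x),G(y)\rangle=\langle x,y\rangle+O(\Lambda r^2)$;*
- *(b) $G(\alpha x+\beta y)=\alpha G(x)+\beta G(y)+O(\Lambda r)$;*
- *(c) $|U_\tau(v)-U_\sigma(v)|=O(\Lambda(1+|\tau-\sigma|))$ for all $\tau,\sigma$.*

*Proof.* Part (a) follows from $2\langle x,y\rangle=|x|^2+|y|^2-|x-y|^2$.

For (b), let $\Delta=G(\alpha x+\beta y)-\alpha G(x)-\beta G(y)$ be nonzero. By surjectivity, choose $x'$ with $G(x')=r\Delta/|\Delta|$. Then $|x'|\le2r$, and three applications of (a) give $r|\Delta|=\langle\Delta,G(x')\rangle=O(\Lambda r^2)$.

Part (b) gives (c) when $|\tau-\sigma|\le1$. The general case follows by subdivision. ∎

**Lemma 5 (Rate of rotation).** *For every unit vector $v$ and all $\sigma,\tau$,*
$$\angle\big(U_\sigma(v),U_\tau(v)\big)\le\Lambda(1+C\Lambda^{1/4})|\tau-\sigma|+C\Lambda .$$

*Proof.* Put $T_0=\Lambda^{-1/4}$. It suffices to prove
$$\alpha:=\angle\big(U_0(v),U_T(v)\big)\le\Lambda T+O(\Lambda)\qquad(0\le T\le T_0). \tag{2}$$
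Indeed, rescaling $G$ moves this window anywhere, and at most $1+\Lambda^{1/4}|\tau-\sigma|$ windows are needed.

**Step 1: Choosing a plane.** Let $e=G(v)/|G(v)|$. Choose a unit vector $f\perp e$ such that $U_T(v)=|U_T(v)|(e\cos\alpha+f\sin\alpha)$. By Lemma 4(c), $\alpha=O(\Lambda T_0)$.

By Lemma 4(a), $G^{-1}(f)$ is within $O(\Lambda)$ of a unit vector $w\perp v$. Compose $G$ with an orthogonal map taking $e,f$ to $v,w$. Identify $\mathbb R^n$ with $\mathbb C\oplus\mathbb R^{n-2}$ so that $v=1$ and $w=i$. For $\xi=\tau+i\varphi$, write
$$G(e^\xi)=\big(e^\xi(1+u(\xi)),\ e^\tau N(\xi)\big).$$
We have $G(1)=1+O(\Lambda)$ and $G(i)=i+O(\Lambda)$. Lemma 4(b) and (c) give
$$|u|+|N|=O(\Lambda T_0)\qquad(0\le\tau\le T).$$
Note that $(\Lambda T_0)^2\le\Lambda$.

**Step 2: Averaging over circles.** Since $|1+u|^2+|N|^2=1+O(\Lambda)$, we have $\operatorname{Re}u=O(\Lambda)$. Lemma 4(a) gives $\langle U_\tau(1),U_\tau(i)\rangle=O(\Lambda)$. Expanding this inner product yields
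$$\operatorname{Im}u(\tau)-\operatorname{Im}u(\tau+i\pi/2)=O(\Lambda).$$
Thus $u(\tau+i\pi/2)=u(\tau)+O(\Lambda)$. Lemma 4(b) then gives $u(\tau+i\varphi)=u(\tau)+O(\Lambda)$ for all $\varphi$.

Let $M(\tau)$ be the average of $u(\tau+i\varphi)$ over $\varphi\in[0,2\pi]$. Since $\operatorname{Im}u(T)=|U_T(v)|\sin\alpha$, we obtain
$$\operatorname{Im}M(0)=O(\Lambda),\qquad\operatorname{Im}M(T)=\alpha+O(\Lambda). \tag{3}$$

**Step 3: Comparing two diagonal chords.** Let $\ell=T_0^{-1/2}$ and $\ell\le\tau\le T-\ell$. For $\omega=\ell(1\pm i)$, write $u_+=u(\xi+\omega)$ and $u_-=u(\xi-\omega)$. The complex component of $G(e^{\xi+\omega})-G(e^{\xi-\omega})$ is
$$2e^\xi\sinh\omega\Big[1+\frac{u_++u_-}2+\coth\omega\,\frac{u_+-u_-}2\Big].$$
The other component has norm $O(e^\tau\Lambda T_0)$. Since $(\Lambda T_0/\ell)^2=\Lambda/T_0$, it follows that
$$\frac{|G(e^{\xi+\omega})-G(e^{\xi-\omega})|^2}{|e^{\xi+\omega}-e^{\xi-\omega}|^2}
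=1+\operatorname{Re}(u_++u_-)+\operatorname{Re}\big[\coth\omega\,(u_+-u_-)\big]+O(\Lambda/T_0).$$
The left side lies in $[e^{-\Lambda},e^\Lambda]$.

Average over $\varphi$. For both choices of $\omega$, the averages of $u_+$ and $u_-$ are $M(\tau+\ell)$ and $M(\tau-\ell)$. Subtracting the two averaged identities gives
$$2|\operatorname{Im}\coth\omega|\;\big|\operatorname{Im}M(\tau+\ell)-\operatorname{Im}M(\tau-\ell)\big|\le2\sinh\Lambda+O(\Lambda/T_0).$$
Now $|\operatorname{Im}\coth\omega|=(1+O(\ell^2))/(2\ell)$ and $\ell^2=1/T_0$. Therefore
$$\big|\operatorname{Im}M(\tau+\ell)-\operatorname{Im}M(\tau-\ell)\big|\le2\ell\Lambda\,(1+O(1/T_0)).$$
Sum over consecutive intervals of length $2\ell$ in $[0,T]$. The leftover interval contributes $O(\Lambda)$ by Lemma 4(c). Together with (3), this proves (2). ∎

**Proof of Theorem 1.** Drop the index $j$ in (1), and assume that $\mathbf c$ is nonempty. Put $\bar s=\mathbb E\mathbf s$, $\sigma=\sqrt{p_j}$ and $\mu(c)=\mathbb E\,G(c,\mathbf s)$. Then $\mathbb E[x_j\mid x_{\mathbf m^c}]=\mu(\mathbf c)$. We claim that
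$$|\mu(c')-\mu(c)|\ge\frac\delta4|c'-c|\qquad\text{whenever }|c'-c|\ge t_0:=\sigma e^{-(\pi-\delta)/(2\Lambda)}. \tag{4}$$

Write $c'=c+tv$ with $|v|=1$, and put $V_r(s)=G(c+rv,s)-G(c,s)$. Let $\rho=\max(t,\sigma)$, and let $e$ be the unit vector in the direction of $V_\rho(\bar s)$.

Given $s$, take $r=\max(\rho,|s-\bar s|)$. Lemma 4(b), applied to $G$ recentered at $(c,\bar s)$, gives $V_r(s)-V_r(\bar s)=O(\Lambda r)$. The angle between these two vectors is thus $O(\Lambda)$.

Apply Lemma 5 at the base point $(c,s)$ between the scales $t$ and $r$. Apply it again at $(c,\bar s)$ between $r$ and $\rho$. This gives
$$\angle(V_t(s),e)\le\Lambda(1+C\Lambda^{1/4})\Big(\log\frac\rho t+2\log\frac r\rho\Big)+O(\Lambda).$$
Here $\log(\rho/t)\le(\pi-\delta)/(2\Lambda)$ and $\log(r/\rho)\le|s-\bar s|/\sigma$. Hence
$$\angle(V_t(s),e)\le\frac{\pi-\delta}2+O(\Lambda^{1/4})+O(\Lambda)\frac{|s-\bar s|}\sigma .$$
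The cosine is $1$-Lipschitz and decreasing on $[0,\pi]$. Also $|V_t(s)|=t(1+O(\Lambda))$ and $\mathbb E|\mathbf s-\bar s|\le\sigma$. Taking expectations,
$$\langle\mu(c')-\mu(c),e\rangle\ge t\big(\sin(\delta/2)-O(\Lambda^{1/4})\big)\ge t\delta/4,$$
because $\sin(\delta/2)\ge\delta/\pi$ and $C_0$ is large. This proves (4).

Fix $\iota>0$. The map $\mu$ is continuous. Using a countable dense set, choose $\tilde c$ as a measurable function of the decoder output $D$ so that $|\mu(\tilde c)-D|\le\inf_c|\mu(c)-D|+\iota$. Then $|\mu(\tilde c)-\mu(\mathbf c)|\le2|D-\mu(\mathbf c)|+\iota$, and (4) implies
$$|\tilde c-\mathbf c|^2\le t_0^2+\frac{16}{\delta^2}\big(2|D-\mu(\mathbf c)|+\iota\big)^2 .$$
Since $\hat{\mathbf s}$ is independent of the image, $\operatorname{err}(\mathbf c\mid\hat{\mathbf c})\le\mathbb E|\tilde c-\mathbf c|^2$. Take expectations and let $\iota\to0$. ∎

## Appendix B. Proof for Theorem 2

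We first hide one coordinate using $2k$ noise coordinates. We then install $q$ copies of this construction in the tree. Set
$$\beta=\delta/20,\qquad\gamma=(1-2\beta)\Lambda,\qquad R^2=e^{\delta/(4\Lambda)},\qquad k=\lceil17R^2e^{\pi/\gamma}\rceil .$$
For large $C_0$, the hypothesis gives $R^2\ge960/(\delta\Lambda)$. Also $\pi/\gamma\le(\pi+\delta/2)/\Lambda$. Consequently,
$$\gamma\log\frac{\sqrt k}{4R}>\frac\pi2,\qquad\frac{48}{\beta R^2}\le\Lambda,\qquad 2kq\le\frac{36\,hp}{R^2}\le\beta hp. \tag{5}$$

### B.1. Hiding One Coordinate

**The twist.** For $(a,y,w)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$, define
$$b=\frac{|y|-|w|}{\sqrt2},\qquad B=\frac{|y|+|w|}{\sqrt2},\qquad\rho^2=a^2+b^2+(B-\sqrt{2k})^2 .$$
Equivalently, $\rho^2=a^2+(|y|-\sqrt k)^2+(|w|-\sqrt k)^2$.

By (5), there is a smooth nonincreasing function $\theta$ such that
$$\theta=\pi/2\text{ on }[0,2R],\qquad\theta=0\text{ on }[\sqrt k/2,\infty),\qquad|t\theta'(t)|\le\gamma .$$
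In particular, $t\theta(t)\le\gamma t\log(\sqrt k/(2t))\le\gamma\sqrt k/(2e)$ for $0<t\le\sqrt k/2$.

Let $\Phi_\tau$ be the identity where $\rho\ge\sqrt k/2$. Elsewhere, let it keep $B$, $y/|y|$ and $w/|w|$ fixed and replace $a+ib$ by $e^{i\tau\theta(\rho)}(a+ib)$. This preserves $\rho$, so both radii stay above $\sqrt k/2$ in that region. The maps $\Phi_\tau$ are smooth bijections with $\Phi_\sigma\circ\Phi_\tau=\Phi_{\sigma+\tau}$.

**Its distortion.** Let $\tau\ge0$. In orthonormal polar frames, the derivative of $\Phi_\tau$ is block diagonal.

- On the coordinates $(a,b,B)$, it is a rotation times $I+n_1n_2^{\top}$. Here $n_1=\tau\theta'(\rho)(-b,a,0)$ and $n_2=\nabla\rho$. These vectors are orthogonal, with $|n_1|\le\tau\gamma$ and $|n_2|=1$. The singular values are therefore $1$ and $\exp(\pm\operatorname{arsinh}(|n_1|/2))$.
- On the tangent space of each sphere, it is multiplication by the ratio of the new radius to the old. Each radius changes by at most $\tau\rho\theta(\rho)\le\tau\gamma\sqrt k/(2e)$. The logarithm of the ratio thus has absolute value at most $\tau\gamma/e$.

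All singular values lie in $[e^{-\tau\gamma/2},e^{\tau\gamma/2}]$. Hence $\Phi_\tau$ has distortion at most $\tau\gamma$.

**Its conditional mean.** Let $a,y,w$ be independent standard Gaussians. Use primes for the coordinates after applying $\Phi_1$. We have
$$a'=-b,\qquad b'=a\qquad\text{on }\{\rho\le2R\}. \tag{6}$$
The inequality $\big||y|-\sqrt k\big|\le\big||y|^2-k\big|/\sqrt k$ gives $\mathbb E(|y|-\sqrt k)^2\le2$ and $\mathbb E\rho^4=O(1)$.

The directions of $y$ and $w$ are uniform and independent of the radii. Thus $\mathbb E[\Phi_1(a,y,w)\mid a]=(f(a),0,0)$ for a smooth function $f$. For $|a|\le R$, Markov's inequality gives $\mathbb P(\rho\ge2R\mid a)\le4/(3R^2)$. The derivative $\partial a'/\partial a$ vanishes on $\{\rho<2R\}$ and has absolute value at most $2$ everywhere. So $|df/da|\le3/R^2$ on $[-R,R]$.

**Removing the residual mean.** Multiply $df/da$ by a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-R/2,R/2]$ and supported in $[-R,R]$. Integrate from $0$. The result is a smooth $(3/R^2)$-Lipschitz function $\kappa$ with $\kappa(0)=0$ such that
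$$F:=f-\kappa\quad\text{is constant on }[-R/2,R/2]. \tag{7}$$

Let $A$ be the first coordinate of $\Phi_1^{-1}$, which is $2$-Lipschitz. For $0\le\tau\le1$, define
$$\Psi_\tau(x)=x-\tau\kappa(A(x))e_1 .$$
This differs from the identity by a $(6/R^2)$-Lipschitz map. It is therefore a smooth bijection with a smooth $2$-Lipschitz inverse.

For $\sigma\le\tau$, the map $\Psi_\tau\circ\Psi_\sigma^{-1}$ differs from the identity by a $12(\tau-\sigma)/R^2$-Lipschitz map. Since $-2\log(1-x)\le4x$ on $[0,1/2]$, its distortion is at most $48(\tau-\sigma)/R^2$.

Now define a path of bijections by
$$K_t=\begin{cases}\mathrm{id},&0\le t\le\beta,\\ \Phi_{(t-\beta)/(1-2\beta)},&\beta\le t\le1-\beta,\\ \Psi_{(t-1+\beta)/\beta}\circ\Phi_1,&1-\beta\le t\le1.\end{cases}$$
By (5) and the distortion bounds above,
$$K_{t'}\circ K_t^{-1}\text{ has distortion at most }\Lambda(t'-t)\qquad(t\le t'). \tag{8}$$
Its endpoint satisfies
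$$K_1(a,y,w)=(a'-\kappa(a),y',w'),\qquad\mathbb E[K_1(a,y,w)\mid a]=(F(a),0,0). \tag{9}$$

### B.2. Arbitrary Lipschitz Targets

For random vectors, $\operatorname{Var}$ denotes total variance.

**Lemma 6.** *Let $\psi$ be a $1$-Lipschitz map from $\mathbb R^{1+2k}$ to a Euclidean space. Let $Q$ be Haar distributed on $O(2k)$, and put*
$$Y_Q(a)=\mathbb E_{y,w}\,\psi\big((1\oplus Q)K_1(a,y,w)\big).$$
*Then $\mathbb E_Q\operatorname{Var}_aY_Q(a)=O(R^{-2})$.*

*Proof.* Put $n=2k$. We use the following standard facts about spherical harmonics on $S^{n-1}$ [19]. Let $P_\ell$ be the Gegenbauer polynomial of degree $\ell$ for this sphere, normalized by $P_\ell(1)=1$.

- If $\chi=\sum_\ell\chi_\ell$ is the harmonic expansion of a continuous vector-valued function, with norms taken under the uniform probability measure, then
$$\mathbb E_Q\langle\chi(Qx),\chi(Q\tilde x)\rangle=\sum_\ell\|\chi_\ell\|^2P_\ell(\langle x,\tilde x\rangle).$$
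- The polynomial $P_\ell$ has the parity of $\ell$, and $P_2(t)=(nt^2-1)/(n-1)$.
- Laplace's formula states that $P_\ell(t)=\mathbb E(t+i\sqrt{1-t^2}\,W)^\ell$, where $W$ is one coordinate of a uniform point on $S^{n-2}$.

**Step 1: A randomly oriented product of spheres.** Let $X$ be uniform on the product of two spheres in $\mathbb R^k$ with radii $r_1,r_2$, and put $r^2=r_1^2+r_2^2>0$. Write $\bar\psi(t,r)$ for the average of $\psi(t,\cdot)$ over the sphere of radius $r$ in $\mathbb R^n$. We claim that, for every $t$,
$$\mathbb E_Q\big|\mathbb E_X\psi(t,QX)-\bar\psi(t,r)\big|^2\le\frac{(r_1^2-r_2^2)^2}{(n-1)r^2}+\frac{Cr^2}{k^2}. \tag{10}$$

Take $\chi(x)=\psi(t,rx)$. The Lipschitz condition gives $\sum_{\ell\ge1}\|\chi_\ell\|^2\le r^2$. The left side of (10) equals $\sum_{\ell\ge1}\|\chi_\ell\|^2\,\mathbb EP_\ell(S)$, where $S=\langle X,\tilde X\rangle/r^2$ and $\tilde X$ is an independent copy of $X$.

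With $\alpha_i=r_i^2/r^2$, we have $S=\alpha_1S_1+\alpha_2S_2$. Here $S_1,S_2$ are independent, each distributed as a coordinate of a uniform point on $S^{k-1}$. Odd degrees contribute zero by symmetry. Since $\mathbb ES^2=(\alpha_1^2+\alpha_2^2)/k$ and $\alpha_1+\alpha_2=1$,
$$\mathbb EP_2(S)=\frac{(\alpha_1-\alpha_2)^2}{n-1}.$$
For $\ell\ge4$, the quantity raised to the power $\ell$ in Laplace's formula has modulus at most one. Hence
$$\mathbb E|P_\ell(S)|\le\mathbb E(S^2+W^2)^2=O(k^{-2}).$$
This proves (10).

**Step 2: Applying this to the twist.** Condition on $(a,|y|,|w|)$. Then $(y',w')$ is uniform on a product of spheres with
$$r^2=B^2+b'^2,\qquad r_1^2-r_2^2=2Bb'.$$
The right side of (10) is at most $4b'^2/(n-1)+C(B^2+b'^2)/k^2$. Its expectation is $O(1/k)$, because $b'^2\le\rho^2$ and $\mathbb EB^2\le2k$. So the conditional mean of the target is within mean-square distance $O(1/k)$ of
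$$\bar\psi\big(a'-\kappa(a),\sqrt{B^2+b'^2}\big).$$

The function $\bar\psi$ is $1$-Lipschitz. The last expression therefore differs from $\bar\psi(-b,B)$ by at most
$$|\kappa(a)|+|a'+b|+\sqrt{B^2+b'^2}-B .$$
On $\{\rho\le2R\}$, this is at most $3|a|/R^2+a^2/\sqrt k$, by (6) and $B\ge\sqrt{k/2}$. Elsewhere it is at most $3|a|/R^2+3\rho$. Since $\mathbb E\rho^4=O(1)$ and $k\ge R^2$, its mean square is $O(R^{-2})$.

Finally, $\bar\psi(-b,B)$ is independent of $a$. Jensen's inequality gives
$$\mathbb E_Q\mathbb E_a\big|Y_Q(a)-\mathbb E\bar\psi(-b,B)\big|^2=O(R^{-2}),$$
which proves the lemma. ∎

### B.3. The Process

Let $a_1,\dots,a_q$ be the first $q$ coordinates of $z$. At depths $1,\dots,H-h$, each node concatenates its parent's value with its exogenous vector.

Number the remaining layers $1,\dots,h$. On a path to a patch, layers $1,\dots,\lfloor\beta h\rfloor+1$ supply at least $\beta hp$ exogenous coordinates. By (5), we can select from them $q$ disjoint blocks $(y_i,w_i)\in\mathbb R^{2k}$, at the same positions on every path. Call these coordinates the *keys*.

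A node in layer $l$ first concatenates its parent's value with its exogenous vector. It then applies $K_{l/h}\circ K_{(l-1)/h}^{-1}$ to each of the $q$ blocks occupying the positions of $(a_i,y_i,w_i)$, and leaves the other coordinates unchanged. This map is the identity for $l\le\lfloor\beta h\rfloor$, so no key is used before it is available. By (8), every layer has distortion at most $\Lambda/h=\lambda$.

Finally, the structural function of patch $j$ also applies an orthogonal matrix $Q_{j,i}$ to the key positions of block $i$. This adds no distortion. Up to the order of its coordinates,
$$x_j=\Big(\big((1\oplus Q_{j,i})K_1(a_i,y_i,w_i)\big)_{i\le q},\ o_j\Big), \tag{11}$$
where $o_j$ lists all remaining exogenous coordinates on the path to $j$.

**Choosing the matrices.** Put $a=(a_1,\dots,a_q)$ and $Y_j=\mathbb E[\psi_j(x_j)\mid a,o_j]$. The Efron–Stein inequality [20] states that $\operatorname{Var}Y\le\sum_i\mathbb E\operatorname{Var}_{a_i}Y$ for a square-integrable function $Y$ of independent variables $a_i$. Applied conditionally on $o_j$, it gives
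$$\mathbb E\big|Y_j-\mathbb E[Y_j\mid o_j]\big|^2\le\sum_{i\le q}\mathbb E\operatorname{Var}_{a_i}Y_j .$$
Draw the $Q_{j,i}$ independently from Haar measure. By Jensen's inequality, the $i$th term can only increase if we also condition on the keys of the other blocks. With those blocks, their matrices and $o_j$ fixed, the target is a $1$-Lipschitz function of block $i$ that does not depend on $Q_{j,i}$. Lemma 6 bounds the expectation of that term by $O(R^{-2})$. For each $j$, we can therefore fix matrices with
$$\mathbb E\big|Y_j-\mathbb E[Y_j\mid o_j]\big|^2\le Cq/R^2. \tag{12}$$

The process is now fixed and does not depend on the mask.

### B.4. The Encoders

Fix an $h$-mask. The keys of every masked patch belong to hidden nodes. The visible patches are in smooth bijection with the exogenous variables of the non-hidden nodes.

Let $\mathbf e$ be the vector of exogenous variables of the shared nodes, including $z$. It is standard Gaussian and carries the same information as the shared variable $\mathbf c$ of [3].

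**Proof of Part 1.** By (9) and (11), each $\mathbb E[x_j\mid x_{\mathbf m^c}]$ is a function of $F(a_1),\dots,F(a_q)$ and the coordinates of $\mathbf e$ other than $a$.

Choose $q$ distinct key coordinates $\nu_1,\dots,\nu_q$ of one visible patch. Its whole $h$-unit is visible, so these coordinates are independent of $\mathbf e$. Let $\vartheta$ be smooth, equal to $\pi/2$ on $[0,R/4]$ and to $0$ on $[R/2,\infty)$. Put
$$\zeta_i=a_i+\sqrt{-1}\,\nu_i,\qquad\hat a_i=\operatorname{Re}\big(e^{-\sqrt{-1}\,\vartheta(|\zeta_i|)}\zeta_i\big).$$
Define $\hat{\mathbf c}$ by replacing each $a_i$ in $\mathbf e$ with $\hat a_i$. A smooth radius-dependent rotation of the plane is a diffeomorphism that preserves the standard Gaussian. Hence $\hat{\mathbf c}$ has the stated form, dimension and distribution.

If $|\zeta_i|\ge R/2$, then $\hat a_i=a_i$. Otherwise both $a_i$ and $\hat a_i$ lie in $[-R/2,R/2]$. In either case, $F(\hat a_i)=F(a_i)$ by (7). A decoder can therefore compute every conditional mean exactly from $\hat{\mathbf c}$, and the resulting pair is an exact minimizer.

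On the event $\Omega_i=\{|\zeta_i|\le R/4\}$, we have $\hat a_i=\nu_i$. Reflecting $a_i$ shows that $\mathbb E[a_i\mathbf 1_{\Omega_i}\mid\hat{\mathbf c}]=0$. Since $\mathbb E|\zeta_i|^4=8$,
$$\mathbb E\big(\mathbb E[a_i\mid\hat{\mathbf c}]\big)^2\le\mathbb E\big[a_i^2\mathbf 1_{\Omega_i^c}\big]\le\frac12\cdot\frac{16}{R^2}\,\mathbb E|\zeta_i|^4=\frac{64}{R^2}.$$
Summing over $i$ gives $\operatorname{err}(z\mid\hat{\mathbf c})\ge q(1-64/R^2)$.

**Proof of Part 2.** Let $\hat{\mathbf c}$ be $\mathbf e$ with the coordinates $a$ deleted. It is independent of $a$. Let $o_j^{\mathrm{sh}}$ be the part of $o_j$ that belongs to shared nodes, and let the decoder output $D_j=\mathbb E[Y_j\mid o_j^{\mathrm{sh}}]$. By independence of the exogenous variables,
$$\mathbb E[\psi_j(x_j)\mid x_{\mathbf m^c}]-D_j=\mathbb E\big[Y_j-\mathbb E[Y_j\mid o_j]\ \big|\ a,o_j^{\mathrm{sh}}\big].$$
Jensen's inequality and (12) give $\mathcal E_j\le Cq/R^2$.

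Since $R^{-2}=e^{-\delta/(4\Lambda)}$, both parts hold with the stated $\eta$. ∎

## Appendix C. Proof for Corollary 3

For Part 1, fix $\delta\in(0,1]$ such that eventually $\Gamma\le\pi-2\delta$. Then $\Lambda=h\lambda\to0$, so Theorem 1 eventually applies.

Choose a masked patch with $h_j=h$. It has $p_j=hp$, and $\mathbf c_j$ is the value of its ancestor at depth $H-h$. Inverting the layers above that ancestor expresses $z$ as an $e^{H\lambda/2}$-Lipschitz function of $\mathbf c_j$. Hence
$$\frac{\operatorname{err}(z\mid\hat{\mathbf c})}d\le e^{H\lambda}\left(\frac{64\,\mathcal E_j}{\delta^2d}+\Big(\frac{hp}d\Big)^{1-\frac{\pi-\delta}{\pi-2\delta}}\right)\longrightarrow0 .$$

For Part 2, fix $\delta\in(0,1]$ such that eventually $\Gamma\ge\pi+\delta$. Decreasing $\lambda$ only shrinks the class of processes, so we may assume that $\Gamma=\pi+\delta$. Then $\Lambda\to0$ and $hp\,e^{-(\pi+\delta)/\Lambda}=d$. Theorem 2 applies with $q=d$ and $\eta\to0$. ∎
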